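# Identifiability of nonnegative network tomography from 1-D projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Link delays and traffic volumes are nonnegative and often heavy-tailed. This paper determines exactly when the marginal distributions of finitely many one-dimensional projections identify them up to a shift. If the means are finite, it is necessary and sufficient that one even and one odd elementwise power of the coefficient matrix have full column rank. If only a moment of order $p<1$ is assumed, a matrix of complex powers must in addition have full column rank in the strip $p<\operatorname{Re}s<1$. It follows that the correlation rule of Chen and Cao, with one projection per component, identifies all nonnegative distributions with finite means whenever the routing matrix has distinct nonzero columns. On multicast trees it needs no moments at all. Without moment conditions, the smallest number of projections for $I$ components is $I$ in the nonnegative case, and $I+1$ for real-valued components with nonvanishing characteristic functions.

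## 1. Introduction

Both delay tomography and traffic demand tomography lead to the model

$$\mathbf Y=A\mathbf X, \tag{1}$$

where $\mathbf X=(X_1,\dots,X_I)^T$ has independent unobserved components and $A$ is a known $J\times I$ routing matrix with $I>J$. Since the joint distribution of $\mathbf Y$ is expensive to work with, Chen and Cao [3] proposed fitting only the marginal distributions of $K$ projections $\beta_k^T\mathbf Y$. Let $M$ have rows $\beta_k^TA$, and let $M_n$ be its elementwise $n$th power. For components with analytic characteristic functions, their identifiability criterion asks that $M_n$ have full column rank for every $n\ge2$. They also gave a correlation rule for choosing $I$ projections, which is efficient in the Gaussian model.

This criterion involves infinitely many matrices, and analyticity excludes heavy tails. It also makes no use of the fact that delays and traffic volumes cannot be negative. We ask which projections identify $\mathbf X$ when nonnegativity takes the place of analyticity.

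Most earlier results use the joint distribution of $\mathbf Y$. Kotlarski [9] and Rao [11] treated nonvanishing characteristic functions. Chen, Cao and Bu [4] proved identifiability for analytic or nonvanishing characteristic functions when the outer products of the columns of $A$ are linearly independent. Distinct nonzero columns suffice for Poisson traffic [15], and for traffic whose support is the set of nonnegative integers [6]. Among results on marginals, Thoppe [13] treats generalized hyperexponential links, and Vandermeulen [14] identifies finite mixtures of product measures in the plane under exponential moments.

The closest work in method concerns linear forms in identically distributed variables. Linnik's theory (see [8], Chapter 2) reduces their equidistribution to the zeros of an exponential sum. We take from it the use of Mellin transforms and of log-periodic counterexamples. Belomestny [1] studies when one such form with positive coefficients determines the common distribution of its summands. Here there are $I$ unknown distributions and the coefficients have both signs. Our main step, which starts from a Wiener–Hopf argument, shows that the projections together determine the positive and the negative part of each one of them.

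The paper makes two contributions. The first is a necessary and sufficient condition for identifiability, for every real matrix $M$ and every moment order $p\ge0$. The second is its application to design: we find the smallest number of projections, and we analyze the correlation rule and random projections.

Section 2 proves the identifiability criterion. Section 3 studies minimal designs. Section 4 treats the two-leaf tree and general multicast trees, and Section 5 concludes.

We use the following conventions. $A^i$ is the $i$th column of $A$, and $\mathrm i=\sqrt{-1}$. A *design* is a list $(\beta_1,\dots,\beta_K)$. A projection is a *contrast* if its row of $M$ has elements of both signs. For $p\ge0$, $\mathcal F_p$ is the class of distributions of $\mathbf X$ with independent nonnegative components and $EX_i^p<\infty$, so $\mathcal F_0$ has no moment condition. Two vectors *have the same projections* if $(M\mathbf X)_k\overset d=(M\mathbf X')_k$ for each $k$. A design *identifies* a class if, within the class, this implies $\mathbf X\overset d=\mathbf X'+d$ for some $d\in\mathbb R^I$. Necessarily $Md=0$.

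## 2. Identifiability for nonnegative components

In this section $M$ is an arbitrary real $K\times I$ matrix.

### 2.1. A necessary and sufficient condition

For complex $s$ define

$$P_{ki}(s)=|M_{ki}|^s\,1\{M_{ki}>0\},\qquad N_{ki}(s)=|M_{ki}|^s\,1\{M_{ki}<0\},\qquad H(s)=\begin{bmatrix}P(s)\\N(s)\end{bmatrix},$$

where zero elements of $M$ give zeros. Then $M_n=P(n)+(-1)^nN(n)$. Consider two conditions.

- **(C1)** $M_n$ has full column rank for at least one even and at least one odd $n\ge1$.
- **(C2)** $H(s)$ has full column rank whenever $p<\operatorname{Re}s<1$.

The minors of $P\pm N$ are finite sums $\sum_ja_j\lambda_j^s$ with $\lambda_j>0$. Such a sum is either identically zero or nonzero for all large real $s$. Hence (C1) says that each of $P+N$ and $P-N$ has an $I\times I$ minor that is not identically zero. Equivalently, $M_n$ has full column rank for all large $n$.

For $u$ continuous on $[0,\infty)$ and a fixed $\delta>0$, put

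$$\hat u(s)=\int_0^\delta u(x)x^{-s-1}dx,\qquad \operatorname{Re}s<0 .$$

For $\lambda>0$, the transform of $u(\lambda\,\cdot)$ is

$$\lambda^s\hat u(s)+\lambda^s\int_\delta^{\lambda\delta}u(x)x^{-s-1}dx, \tag{2}$$

and the last term is an entire function of exponential type. If $u(x)=o(x^p)$ at zero, then $\hat u$ is holomorphic for $\operatorname{Re}s<p$, and

$$(p-\sigma)\,\hat u(\sigma+\mathrm i\tau)\to0\quad\text{as }\sigma\uparrow p. \tag{3}$$

In that case a meromorphic continuation of $\hat u$ has no pole on the line $\operatorname{Re}s=p$.

**Lemma 2.1.** *Assume (C1), and let $\mathbf X,\mathbf X'$ in $\mathcal F_0$ have the same projections. Put $d_i=\operatorname{ess\,inf}X_i-\operatorname{ess\,inf}X_i'$ and*

$$v_i(x)=\log Ee^{-xX_i}-\log Ee^{-xX_i'}+d_ix .$$

*Then $v_i(x)=o(x)$ as $x\to\infty$, and for all $k$ and $x>0$,*

$$\sum_{i:M_{ki}>0}v_i(M_{ki}x)=0,\qquad \sum_{i:M_{ki}<0}v_i(|M_{ki}|x)=0. \tag{4}$$

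*Proof.* The first claim holds because $x^{-1}\log Ee^{-xX_i}\to-\operatorname{ess\,inf}X_i$.

Let $\omega_i(z)=\log Ee^{-zX_i}-\log Ee^{-zX_i'}$. This function is real analytic on $(0,\infty)$. It is also continuous on a small closed half-disc $\{|z|\le\rho,\ \operatorname{Re}z\ge0\}$, holomorphic in its interior, and zero at the origin. Set

$$F_k(z)=\sum_{i:M_{ki}>0}\omega_i(M_{ki}z),\qquad G_k(z)=\sum_{i:M_{ki}<0}\omega_i(|M_{ki}|z).$$

Equality of the characteristic functions of the $k$th projections gives $F_k(\mathrm iy)=-G_k(-\mathrm iy)$ for small real $y$. By Morera's theorem, $F(z)$ on the right of the imaginary axis and $-G(-z)$ on its left form one holomorphic vector function $h(z)=\sum_{n\ge1}h_nz^n$ near zero. Thus, for small $\delta$ and $0\le x\le\delta$,

$$F(x)+G(x)=2\sum_{n\text{ odd}}h_nx^n,\qquad F(x)-G(x)=2\sum_{n\text{ even}}h_nx^n .$$

By (2) there are entire functions $Q_1,Q_2$ such that

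$$(P+N)(s)\,\hat\omega(s)=Q_1(s)+2\sum_{n\text{ odd}}\frac{h_n\delta^{n-s}}{n-s}, \tag{5}$$

$$(P-N)(s)\,\hat\omega(s)=Q_2(s)+2\sum_{n\text{ even}}\frac{h_n\delta^{n-s}}{n-s}. \tag{6}$$

By (C1) and Cramer's rule, $\hat\omega$ extends meromorphically to $\mathbb C$, and both identities persist.

Let $n$ be large and odd. The right side of (6) is holomorphic at $n$, and $(P-N)(n)=M_n$ has full column rank. So $\hat\omega$ is holomorphic at $n$, and taking residues in (5) gives $h_n=0$. For large even $n$, exchange the roles of (5) and (6). Therefore $h$ is a polynomial.

By real analyticity, $F(x)=h(x)$ and $G(x)=-h(-x)$ for all $x>0$. Each sum in (4) is thus a polynomial in $x$ that vanishes at zero. It is $o(x)$ at infinity, so it is zero. □

The next lemma shows that no tail condition can replace (C1).

**Lemma 2.2.** *If (C1) fails, there are two finitely supported distributions in $\mathcal F_0$ that have the same projections and are not shifts of each other.*

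*Proof.* There is $\eta\in\{1,-1\}$ such that $P+\eta N$ has no nonzero $I\times I$ minor. Call $n$ *bad* if $(-1)^n=\eta$. The integer combinations of the functions $\lambda^s$, $\lambda>0$, form an integral domain. Hence there is a nonzero vector $c(s)$ over this domain with $(P+\eta N)c\equiv0$. Write $c_i(s)=\sum_j\epsilon_{ij}\lambda_{ij}^s$ with $\epsilon_{ij}=\pm1$, allowing repetitions.

Let $U,U^*$ be independent Bernoulli$(1/3)$ variables, and let $\kappa_n$ denote the $n$th cumulant. We have $\kappa_n(U)\ne0$ for infinitely many $n$ of each parity. Otherwise the even or the odd part of $\log Ee^{xU}$ would be a polynomial of at most linear growth on $\mathbb R$, contradicting $\kappa_2(U)\kappa_3(U)\ne0$.

Put $(U_1,U_{-1})=(U-U^*,0)$ if $\eta=1$, and $(U_1,U_{-1})=(U,-U)$ if $\eta=-1$. Then $\kappa_n(U_1)-\kappa_n(U_{-1})$ equals $2\kappa_n(U)$ for bad $n$ and zero otherwise. Using independent copies and a large constant $C$, define the nonnegative variables

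$$X_i=C+\sum_j\lambda_{ij}U^{(ij)}_{\epsilon_{ij}},\qquad X_i'=C+\sum_j\lambda_{ij}U^{(ij)}_{-\epsilon_{ij}} .$$

Their $n$th cumulants differ by $2\kappa_n(U)c_i(n)$ for bad $n$ and agree otherwise. Since $M_nc(n)=0$ for bad $n$, the projections have equal cumulants. They are bounded, so they have equal distributions. Finally, $\kappa_n(U)c(n)\ne0$ for some bad $n\ge2$, which rules out a shift. □

**Theorem 2.1.** *Let $p\ge0$. A design identifies $\mathcal F_p$ if and only if (C1) and (C2) hold. In particular, for $p\ge1$ it identifies $\mathcal F_p$ if and only if (C1) holds.*

*Proof.* For sufficiency we may assume $p\le1$. Let $\mathbf X,\mathbf X'$ in $\mathcal F_p$ have the same projections, and take $v$ from Lemma 2.1. Since $0\le1-Ee^{-xX_i}\le E\min(1,xX_i)$, dominated convergence gives $v(x)=o(x^p)$ at zero if $p<1$. If $p=1$, then $v(x)=O(x)$. Define

$$V_0(s)=\int_0^1v(x)x^{-s-1}dx\quad(\operatorname{Re}s<p),\qquad V_\infty(s)=-\int_1^\infty v(x)x^{-s-1}dx\quad(\operatorname{Re}s>1).$$

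Formula (2), with $\delta=1$, holds for both transforms with the same last term. Hence (4) gives $HV_0=Q$ and $HV_\infty=Q$ for one entire function $Q$ of exponential type. By (C1), $H$ has an $I\times I$ minor that is not identically zero. Cramer's rule shows that $V_0$ and $V_\infty$ are restrictions of a single meromorphic function $V$. It satisfies $HV=Q$, and its components are quotients of entire functions of exponential type.

The poles of $V$ lie in $p\le\operatorname{Re}s\le1$. Condition (C2) excludes the interior of this strip. The line $\operatorname{Re}s=1$ is excluded because $v(x)=o(x)$ at infinity implies $(\sigma-1)V(\sigma+\mathrm i\tau)\to0$ as $\sigma\downarrow1$. If $p<1$, the line $\operatorname{Re}s=p$ is excluded by (3).

So $V$ is entire, and it has finite order by Hadamard's factorization theorem. It is bounded on $\operatorname{Re}s\le-1$ and on $\operatorname{Re}s\ge2$. By the Phragmén–Lindelöf principle it is bounded everywhere, and hence constant. Since $V(s)\to0$ as $s\to+\infty$, we have $V=0$. Uniqueness of Laplace transforms gives $v=0$, that is, $X_i\overset d=X_i'+d_i$.

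For necessity, Lemma 2.2 deals with (C1). Suppose that $H(s)c=0$, where $c\ne0$, $s=\sigma+\mathrm i\tau$ and $p<\sigma<1$. Scale $c$ so that all $|c_i|\le1$ and some $c_i=1$. Let $X_i$ and $X_i'$ be the nonnegative infinitely divisible variables with zero drift and Lévy densities

$$y^{-1-\sigma}\{1\pm\operatorname{Re}(c_iy^{-\mathrm i\tau})\},\qquad y>0 .$$

They have finite $p$th moments because $p<\sigma$ ([12], Theorem 25.3). Multiplying the variables by $\lambda>0$ changes the densities to $y^{-1-\sigma}\{\lambda^\sigma\pm\operatorname{Re}(c_i\lambda^sy^{-\mathrm i\tau})\}$. Since $P(s)c=0$, the sum $\sum_{i:M_{ki}>0}M_{ki}X_i$ has the same distribution as its primed version. Since $N(s)c=0$, so does the sum over negative coefficients. Hence $\mathbf X$ and $\mathbf X'$ have the same projections. Their Lévy measures differ, so they are not shifts of each other. □

**Remark.** For finite means, two rank computations prove identifiability, and $M_2$ may even be singular. This does not conflict with [3], whose class contains the Gaussian distributions. The theorem assumes nothing about zeros of characteristic functions. If every component is known to have essential infimum zero, as queuing delays usually do, the shift disappears.

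### 2.2. Consistent estimation

Let $\hat\varphi_k$ be the empirical characteristic function of the $k$th projection in an i.i.d. sample, and let $\varphi_k^F$ be its characteristic function when $\mathbf X\sim F$. Let $\mu$ be a probability measure with support $\mathbb R$. The characteristic function estimator of [3] minimizes $\|\hat\varphi-\varphi^F\|^2=\sum_k\int|\hat\varphi_k-\varphi_k^F|^2d\mu$. It can now be used without a parametric model.

**Corollary 2.1.** *Let $p>0$, and assume (C1) and (C2). Minimize over the members of $\mathcal F_p$ with $\max_iEX_i^p\le C$, and suppose the true distribution $F_0$ is among them. Then almost surely every weak limit point of the minimizers is a shift of $F_0$.*

*Proof.* This set is weakly compact, and $F\mapsto\varphi^F$ is continuous on it. A minimizer $\hat F$ satisfies $\|\varphi^{\hat F}-\varphi^{F_0}\|\le2\|\hat\varphi-\varphi^{F_0}\|$, which tends to zero almost surely. Every limit point therefore has the same projections as $F_0$, and Theorem 2.1 applies. □

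## 3. Minimal designs of 1-D projections

From now on $A$ has elements 0 or 1, its columns are distinct and nonzero, and $I>J$. The condition on the columns is needed even if the joint distribution of $\mathbf Y$ is known. It implies that no two columns are proportional. By Lemma 2.2, at least $I$ projections are required.

### 3.1. The correlation rule

Up to irrelevant scale factors, the rule of [3] is

$$\beta_k=\Sigma^{-1}A^k,\qquad k=1,\dots,I, \tag{7}$$

where $\Sigma$ is the covariance matrix of $\mathbf Y$. We allow any positive definite working matrix $\Sigma$, so the variances need not exist.

**Theorem 3.1.** *For every positive definite $\Sigma$, the design (7) identifies $\mathcal F_1$.*

*Proof.* Here $M=A^T\Sigma^{-1}A$ is the Gram matrix of pairwise nonproportional vectors, so $|M_{ki}|<(M_{kk}M_{ii})^{1/2}$ for $k\ne i$. With $D=\operatorname{diag}(M_{kk}^{1/2})$, the matrix $D^{-n}M_nD^{-n}$ tends to the identity. Thus (C1) holds. □

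For this design, $Md=0$ is equivalent to $Ad=0$. The $I$ marginals therefore leave exactly the same ambiguity as the joint distribution. This remains true when $A$ contains all $2^J-1$ nonzero binary columns, whereas the conditions of [3] and [4] require $I\le J(J+1)/2$.

### 3.2. Random projections

A *chamber* is a connected component of $\{\beta\in\mathbb R^J:\beta^TA^i\ne0\text{ for all }i\}$. On a chamber $\mathcal C$ we have $|\beta^TA^i|^s=(\epsilon_i\beta^TA^i)^s$ for fixed signs $\epsilon_i$. These functions extend holomorphically to the tube $\mathcal C+\mathrm i\mathbb R^J$.

They are linearly independent on $\mathcal C$ if $s\notin\{0,1,\dots,I-2\}$. To see this, fix $\beta\in\mathcal C$ and choose $b$ so that the numbers $x_i=b^TA^i/\beta^TA^i$ are distinct. Along $\beta+tb$ the functions are nonzero multiples of $(1+tx_i)^s$. Their first $I$ Taylor coefficients $\binom sm x_i^m$ form a Vandermonde matrix with rows scaled by nonzero numbers.

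**Lemma 3.1.** *Fix chambers $\mathcal C_1,\dots,\mathcal C_K$, signs $\eta_{ki}=\pm1$ and an open set $\Omega\subset\mathbb C$. Suppose that the functions $|\beta^TA^i|^s$, $i=1,\dots,I$, are linearly independent on each $\mathcal C_k$ for each $s\in\Omega$. If $K>I$, then for almost every design in $\prod_k\mathcal C_k$ the system*

$$\sum_i\eta_{ki}|\beta_k^TA^i|^sc_i=0,\qquad k=1,\dots,K,$$

*has no solution with $s\in\Omega$ and $c\ne0$. The same holds for $K=I$ if the last sum is split into two fixed nonempty parts, each required to vanish.*

*Proof.* Let $r=2$ if the last sum is split, and $r=1$ otherwise. Let each $\beta_k$ range over its tube and $c$ over complex projective space. The solutions $(s,c,\beta_1,\dots,\beta_K)$ form a complex analytic set $Z$.

The last $r$ equations are independent linear conditions on $c$, so the triples $(s,c,\beta_K)$ satisfying them form a manifold of dimension $J+I-r$. Given such a triple, linear independence confines each other $\beta_k$ to an analytic set of dimension at most $J-1$. Therefore

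$$\dim Z\le J+I-r+(K-1)(J-1)=KJ+I+1-K-r\le KJ-1 .$$

A holomorphic image of an analytic set of dimension $m$ is covered by countably many complex submanifolds of dimension at most $m$ [5]. So the image of $Z$ in the design space $\mathbb C^{KJ}$ is covered by countably many local zero sets of nonzero holomorphic functions. Each of these meets $\mathbb R^{KJ}$ in a Lebesgue null set. □

**Theorem 3.2.** *Let $K\ge I$. Almost every design identifies $\mathcal F_1$. For $0\le p<1$, almost every design identifies $\mathcal F_p$ if and only if $K>I$ or the design contains a contrast. In particular, the smallest number of projections that identifies $\mathcal F_0$ is $I$.*

*Proof.* For $n=I$ and $n=I+1$ the polynomials $(\beta^TA^i)^n$ are linearly independent. The determinant of the first $I$ rows of $M_n$ is thus a nonzero polynomial in the design, and (C1) holds almost everywhere.

If $K>I$ or there is a contrast, Lemma 3.1 with $\Omega=\{0<\operatorname{Re}s<1\}$ gives (C2) almost everywhere. Contrasts form a nonempty open set because $A$ has nonproportional columns. This also proves the last assertion.

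Now let $K=I$ and suppose there is no contrast. After discarding a null set and changing signs of rows, all $M_{ki}>0$. The $M_{ki}$ are pairwise nonproportional linear forms in the design. By unique factorization, no nontrivial product of their integer powers is identically one. Hence the numbers $\log M_{ki}$ are rationally independent for almost every design.

We use the theorem of Camion and Hoffman [2]: if every complex matrix with elementwise modulus $B$ is nonsingular, then $B$ becomes strictly diagonally dominant by rows after permuting its rows and multiplying its columns by positive numbers. Fix $\sigma\in(p,1)$ and take $B=P(\sigma)$. The inequalities $M_{kk}^\sigma b_k>\sum_{i\ne k}M_{ki}^\sigma b_i$ would imply

$$M_{kk}b_k^{1/\sigma}>\sum_{i\ne k}M_{ki}b_i^{1/\sigma},$$

so $M$ would be nonsingular. This is impossible in any row order, since $\operatorname{rank}M\le J<I$. Thus there are phases $\alpha_{ki}$ such that $g(s)=\det(e^{\mathrm i\alpha_{ki}}M_{ki}^s)$ vanishes at $\sigma$. The $I!$ terms of $g$ have distinct bases, so $g\not\equiv0$.

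By Kronecker's theorem there are real $\tau_m$ with $M_{ki}^{\mathrm i\tau_m}\to e^{\mathrm i\alpha_{ki}}$ for all $k,i$. Then $\det P(s+\mathrm i\tau_m)\to g(s)$ locally uniformly. By Hurwitz's theorem, $\det P$ has zeros with real parts arbitrarily close to $\sigma$. As $N=0$, (C2) fails. □

### 3.3. Comparison with real-valued components

Let $\mathcal G$ be the class of distributions with independent real components whose characteristic functions have no zeros. This is the setting of [9, 11]. Gaussian examples show that the matrices $A^iA^{iT}$ must now be linearly independent, even for identification from the joint distribution. When they are, exactly one more projection is needed than before.

**Theorem 3.3.** *If the matrices $A^iA^{iT}$ are linearly independent, the smallest number of projections that identifies $\mathcal G$ is $I+1$.*

*Proof.* For the lower bound it suffices to take $K=I$. The function $D(s)=\det(P-N)(s)$ vanishes at $s=1$, since $(P-N)(1)=M$. By Dirichlet's approximation theorem there are $\tau_m\to\infty$ with $D(s+\mathrm i\tau_m)\to D(s)$ locally uniformly. So $D$ has a nonreal zero $s=\sigma+\mathrm i\tau$ with $0<\sigma<2$, by Hurwitz's theorem or because $D\equiv0$.

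Take $c$ in the kernel of $(P-N)(s)$, with all $|c_i|\le1$ and some $c_i=1$. Let $X_i$ be infinitely divisible with characteristic function $\psi_i$ and Lévy density

$$|y|^{-1-\sigma}\{1+\operatorname{sgn}(y)\operatorname{Re}(c_i|y|^{-\mathrm i\tau})\}.$$

A change of variables gives, for $t>0$ and a constant $\gamma$,

$$\int_0^\infty(\sin ty-ty\,1\{y\le1\})\,y^{-1-s}dy=\gamma t^s-\frac{t}{1-s}.$$

With a suitable drift, therefore, $\operatorname{Im}\log\psi_i(t)=2\operatorname{sgn}(t)\operatorname{Re}(\gamma c_i|t|^s)$. Since $(P-N)(s)c=0$, every projection is symmetric. So $\mathbf X$ and $-\mathbf X$ lie in $\mathcal G$ and have the same projections, but their Lévy measures differ.

For the upper bound, we first find a design with $K=I+1$ and these properties:

- (a) The $\beta_k$ span $\mathbb R^J$, $M$ has no zero element, and $(|M_{ki}|)$ has full column rank.
- (b) Both $(P\pm N)(s)$ have full column rank for $\operatorname{Re}s>0$, $s\ne1$.
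- (c) For no nonzero $(c,b)\in\ker A\times\operatorname{range}A$ does $g_{c,b}(\beta)=\sum_ic_i\,\beta^TA^i\log|\beta^TA^i|+\beta^Tb$ vanish at every $\beta_k$.

The functions $|\beta^TA^i|$ are linearly independent on $\mathbb R^J$, because they fail to be differentiable on different hyperplanes. So (a) holds on a nonempty open set. On a chamber, the Hessian of $\sum_ic_i|\beta^TA^i|^s$ is $s(s-1)\sum_ic_i|\beta^TA^i|^{s-2}A^iA^{iT}$. It is nonzero if $c\ne0$ and $s\ne0,1$, so Lemma 3.1 gives (b) almost everywhere. The Hessian of $g_{c,b}$ is $\sum_ic_iA^iA^{iT}/\beta^TA^i$. Hence the functions $g_{c,b}$ form a space of dimension $I$ on each chamber. Their evaluation determinant at $\beta_1,\dots,\beta_I$ is a nonzero real analytic function on each product of chambers, and (c) holds almost everywhere.

Fix such a design, and let two members of $\mathcal G$ have the same projections. Using continuous logarithms, write $\log\psi_i-\log\psi_i'=u_i+\mathrm iw_i$, where $u_i$ is even and $w_i$ is odd. For all $k$ and $x>0$,

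$$\sum_iu_i(|M_{ki}|x)=0,\qquad\sum_i\operatorname{sgn}(M_{ki})\,w_i(|M_{ki}|x)=0. \tag{8}$$

By (2) with $\delta=1$, both $(P+N)\hat u$ and $(P-N)\hat w$ extend to entire functions of exponential type. By (a), (b) and (3) with $p=0$, $\hat u$ is entire and $\hat w$ can have a pole only at $s=1$.

Suppose this pole has order at least two, with leading Laurent coefficients $c\ne0$ and $c'$. These vectors are real, and they satisfy $Mc=0$ and $(P-N)'(1)c+Mc'=0$. Then $Ac=0$ and $g_{c,Ac'}(\beta_k)=0$ for all $k$, contrary to (c). So the pole is at most simple, with real residue $-d$ where $Md=0$. Replacing $w(x)$ by $w(x)-xd$ preserves (8) and makes $\hat w$ entire.

Let $f$ be a component of $u$ or of the modified $w$. An entire quotient of functions of exponential type has exponential type [10], so $\hat f$ does. On the line $\operatorname{Re}s=-1$, $\hat f$ is the Fourier transform of the square integrable function $e^yf(e^y)1\{y<0\}$. By the Paley–Wiener theorem, $f$ vanishes near zero.

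Dilations commute, so Cramer's rule applied to (8) gives $\sum_ja_jf(\lambda_jx)=0$, where $\sum_ja_j\lambda_j^s$ is a nonzero minor. Solving repeatedly for the term with the largest $\lambda_j$ shows that $f=0$ on $(0,\infty)$. Thus $\psi_i(t)=e^{\mathrm id_it}\psi_i'(t)$. □

## 4. Two examples in delay tomography

Theorem 3.2 says nothing about any particular design. We now settle the identifiability of $\mathcal F_0$ for two designs of [3].

### 4.1. The two-leaf tree

Let $Y_1=X_1+X_2$ and $Y_2=X_1+X_3$. Under the analytic condition, $Y_1,Y_2$ and $Y_1+aY_2$ identify the links when $a\ne0,-1$ ([3], Lemma 2.1). Without moments, only eleven positive values of $a$ still work.

**Theorem 4.1.** *The projections $Y_1,Y_2,Y_1+aY_2$ identify $\mathcal F_1$ if and only if $a\ne0,-1$. They identify $\mathcal F_0$ if and only if either $a<0$ and $a\ne-1$, or*

$$a=r^{m-n},\qquad\text{where }0<r<1,\quad r^m+r^n=1,$$

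*for coprime positive integers $m,n$ with $m+n\le6$. To three decimals, these positive values are $1$, $1.325$, $1.618$, $2.148$, $2.630$, $3.080$ and their reciprocals.*

*Proof.* We have $\det M_n=(1+a)^n-a^n-1$. This is $2a$ for $n=2$ and $3a(1+a)$ for $n=3$. It vanishes for every odd $n$ if $a=0$ or $a=-1$. The first claim follows.

If $a<0$ and $a\ne-1$, the third row $(1+a,1,a)$ of $M$ has exactly one positive or exactly one negative element. Then $H(s)c=0$ forces $c_2=0$ or $c_3=0$. Together with $c_1+c_2=c_1+c_3=0$, this gives $c=0$.

If $a>0$, put $q=a/(1+a)$. Condition (C2) with $p=0$ says that $q^s+(1-q)^s\ne1$ for $0<\operatorname{Re}s<1$. Suppose that $\log q/\log(1-q)$ is irrational. For $0<\sigma<1$ the numbers $q^\sigma,(1-q)^\sigma,1$ are the sides of a triangle, so $e^{\mathrm i\alpha_1}q^\sigma+e^{\mathrm i\alpha_2}(1-q)^\sigma=1$ for some phases. The Kronecker–Hurwitz argument of Theorem 3.2 shows that (C2) fails.

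Otherwise $q=r^m$ and $1-q=r^n$ with $m,n$ coprime. With $x=r^s$, (C2) says that $x^m+x^n-1$ has no root in $r<|x|<1$. By the triangle inequality and coprimality, its only root in $|x|\le r$ is the simple root $r$. Howell and Kyle [7] proved that for coprime $m\ne n$ it has exactly $2\lfloor(m+n-1)/6\rfloor+1$ roots in $|x|<1$. The formula is also correct for $m=n=1$. The count equals one precisely when $m+n\le6$. □

For example, $Y_1,Y_2,Y_1+Y_2$ identify all delay distributions, while $Y_1,Y_2,Y_1+2Y_2$ identify $\mathcal F_p$ only for $p\ge1$.

### 4.2. Multicast trees

Consider a tree whose root has one child and whose other internal nodes have at least two children. Let $A_{je}=1$ if link $e$ lies on the path from the root to leaf $j$.

**Theorem 4.2.** *Let $\Sigma=A\Theta A^T$, where $\Theta=\operatorname{diag}(\theta_e)$ has arbitrary positive diagonal elements. Then the design (7) identifies $\mathcal F_0$.*

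*Proof.* Condition (C1) was verified in Theorem 3.1. We show that $H(s)$ has full column rank for every $s$.

Since $M_{ke}=\beta_k^TA^e$, the value $M_{ke}$ at a nonterminal link is the sum of the values at its child links. Also $\Sigma\beta_k=A^k$ reads $\sum_eA_{je}\theta_eM_{ke}=A_{jk}$. These are Kirchhoff's laws. They say that $M_{ke}$ is the downward current in $e$ when the links have resistances $\theta_e$, the root and leaves are grounded, and link $k$ contains a unit battery. Let $T_f$ consist of link $f$ and its descendants. Series and parallel reduction gives three facts.

1. Current flows down through $k$, its ancestors and its descendants, and up through every other link. So $M_{ke}<0$ exactly on the disjoint subtrees $T_f$, where $f$ is a sibling of $k$ or of an ancestor of $k$.
2. If $k\notin T_f$ and $e\in T_f$, then $M_{ke}=M_{kf}w_{fe}$. The fraction $w_{fe}>0$ does not depend on $k$. Moreover $w_{ff}=1$, and $w_{fe}=w_{fg}w_{ge}$ if $g$ is a child of $f$ and $e\in T_g$.
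3. For distinct siblings $k$ and $f$, $M_{kf}=-a_kb_f$. Here $-a_k<0$ is the potential of their common node, and $b_f>0$ is the conductance of $T_f$.

Suppose $H(s)c=0$. For each link $f$ other than the top link, put $S_f=\sum_{e\in T_f}w_{fe}^sc_e$. By the first two facts, row $k$ of $N(s)c=0$ reads

$$\sum_f|M_{kf}|^sS_f=0,$$

where $f$ runs over the siblings of $k$ and of its ancestors.

We prove $S_f=0$ by induction on depth. Let $B$ be the set of all child links of some link. By the induction hypothesis and the third fact, $\sum_{f\in B\setminus\{k\}}b_f^sS_f=0$ for each $k\in B$. Since $|B|\ge2$, every term vanishes.

Now $S_f=c_f+\sum_gw_{fg}^sS_g$, summed over the children $g$ of $f$. So $c_f=0$ for every link below the top one. The row of $P(s)c=0$ belonging to the top link shows that the remaining coordinate is zero too. □

## 5. Conclusion and future work

For nonnegative components, identifiability from 1-D projections is decided by two integer powers of $M$ and by its complex powers in the strip $p<\operatorname{Re}s<1$. One projection per component is necessary and sufficient. The correlation rule attains this number on every identifiable network when the means are finite, and on every multicast tree without moment conditions. We have not determined whether it identifies $\mathcal F_0$ on general networks.

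These results concern uniqueness and consistency, and they give no rates of convergence. Rates would be of particular interest when $M_2$ is singular, since the variances of the components are then identified although the variances of the projections do not determine them.
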